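# A Short Proof of the Cost Bound for Robust Optimization with Multilevel Monte Carlo Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the cost of optimizing a system governed by a partial differential equation with random coefficients, using multilevel Monte Carlo (MLMC) gradients. Van Barel and Vandewalle showed that, under linear convergence, their algorithm reaches a gradient tolerance $\tau$ within the cost bound for one gradient of root mean square error $\tau$. A short and self-contained proof of this theorem is given. It does not invoke the MLMC complexity theorem, and one geometric series over the iterations covers all three cost regimes. The reuse of samples is accounted for without assuming that the error stays proportional to the gradient norm. For monotone gradient norms, the form of linear convergence used in the proof is also shown to be necessary.

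**Key words.** Robust optimization, multilevel Monte Carlo, complexity, linear convergence

**AMS subject classifications.** 65C05, 65K10, 65Y20, 49M05

## 1. Introduction

We consider the minimization of an expected cost subject to a partial differential equation (PDE) with random coefficients. The gradient is an expected value, which can be estimated by the multilevel Monte Carlo (MLMC) method [4, 6, 7]. The algorithm of Van Barel and Vandewalle [10] ties the requested root mean square error (RMSE) to the current gradient norm and keeps a sample set for as long as its accuracy is adequate. Their main complexity result [10, Theorem 7.1] bounds the cost of reaching a gradient norm $\tau$ by a multiple of

$$
W(\tau)\triangleq
\begin{cases}
\tau^{-2} & \text{if } \phi>\kappa,\\
\tau^{-2}(\log\tau)^2 & \text{if } \phi=\kappa,\\
\tau^{-2-(\kappa-\phi)/\rho} & \text{if } \phi<\kappa,
\end{cases}
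$$

where $\rho$, $\phi$ and $\kappa$ are the rates for the bias, the variance and the cost per sample. Related bounds are known for multilevel stochastic gradient methods [8, 2, 1] and for abstract hierarchies of approximations [11, 9].

The proof in [10] imports the MLMC complexity theorem of [4, 6], whose usual proof treats the three regimes separately. It then supposes that the RMSE is proportional to the gradient norm and sums over the iterations, again regime by regime. The recent proof of [1, Corollary 3.5], for an idealized stochastic gradient method, likewise imports the complexity theorem and evaluates three sums.

The proof in this paper rests on one inequality that has the same form in every regime: a sample set drawn for an RMSE $\epsilon\gtrsim\tau$ costs at most a multiple of $(\tau/\epsilon)^2W(\tau)$. Counted backward from the last iteration, the ratios $\tau/\epsilon$ decay geometrically, and the theorem follows. The inequality takes a few lines to derive from the sample numbers, so no outside result is needed.

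The ingredients have precedents. The expression of the MLMC cost as a squared sum over the levels, and the role of the condition $2\rho\ge\min(\phi,\kappa)$, are classical [4, 7]. Summing backward under linear convergence is a standard device for adaptive finite elements, see Carstensen, Feischl, Page and Praetorius [3, Lemma 4.9] and [5]. A cost that decays backward from the final time also appears in [9, Proposition 6]. The contribution here is to combine these ideas into a direct proof for the adaptive algorithm of [10].

Section 2 describes the estimator and bounds the cost of one sample set. Section 3 states the algorithm and proves the theorem, and Section 4 concludes. Appendix A examines the convergence hypothesis and is not needed for the proof.

## 2. Multilevel Monte Carlo

We write $a\lesssim b$ if $a\le cb$ with $c$ independent of the tolerances, the levels and the iteration, and $a\simeq b$ if $a\lesssim b\lesssim a$. Throughout, $0<\tau\le e^{-1}$.

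### 2.1. Estimator for the gradient

At a given control, let $\mathbb E[Q]$ be the gradient. Let $Q_\ell$ approximate $Q$ on a grid with $m_02^\ell$ points per direction. All quantities are mapped to a common return level, and $\|\cdot\|_\infty$ is the maximum norm over its points $x$. Put $Y_\ell=Q_\ell-Q_{\ell-1}$ with $Q_{-1}=0$, and let $\mathcal C_\ell$ be the cost of one sample of $Y_\ell$. The MLMC assumptions, taken uniformly over the points, are

$$
B_\ell\triangleq\|\mathbb E[Q_\ell-Q]\|_\infty\lesssim 2^{-\rho\ell},\qquad
V_\ell\triangleq\|\mathbb V[Y_\ell]\|_\infty\lesssim 2^{-\phi\ell},\qquad
\mathcal C_\ell\lesssim 2^{\kappa\ell},
\tag{1}
$$

with $\rho,\phi,\kappa>0$ and $2\rho\ge\min(\phi,\kappa)$. In [10] this last inequality is strict.

The estimator is the sum over $\ell=0,\dots,L$ of independent averages of $n_\ell$ samples of $Y_\ell$. For a requested RMSE $\epsilon$, Algorithm 1 of [10] takes

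$$
n_\ell=\max\Bigg\{n_{\rm init},\ \max_x\Bigg\lceil \frac{2}{\epsilon^{2}}\sqrt{\frac{\mathbb V[Y_\ell(x)]}{\mathcal C_\ell}}\ \sum_{i=0}^L\sqrt{\mathbb V[Y_i(x)]\,\mathcal C_i}\Bigg\rceil\Bigg\},
\tag{2}
$$

where $n_{\rm init}\ge1$ is a fixed number of warm-up samples. The variance $\sum_\ell \mathbb V[Y_\ell(x)]/n_\ell$ is then at most $\epsilon^2/2$ at each point. Levels are added one at a time, and earlier samples are kept. The process stops at the first $L\ge1$ for which the largest variance plus $B_L^2$ is at most $\epsilon^2$, or on reaching the return level. Since it did not stop one level earlier,

$$
L\le 1\qquad\text{or}\qquad B_{L-1}^2>\epsilon^2/2. \tag{3}
$$

The resulting samples form a *sample set* $f$. A gradient evaluation with $f$, at this or any later control, costs $\mathcal C(f)\triangleq\sum_{\ell=0}^L n_\ell\mathcal C_\ell$.

*Remark.* For the correlated samples of [10, §6.2], $\mathbb V[Y_\ell]$ is replaced throughout by the amended variance defined there. Likewise, the variances and biases may be replaced by estimates that obey (1). Only (1)–(3) are used below.

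### 2.2. Cost of a sample set

**Lemma 2.1 (Relative cost).** *Let $f$ be drawn with requested RMSE $\epsilon$ at a control where (1) holds. If $\tau\lesssim\epsilon\lesssim1$, then*

$$
\mathcal C(f)\lesssim(\tau/\epsilon)^2\,W(\tau).
$$

*Proof.* Let $S=\sum_{\ell=0}^L2^{(\kappa-\phi)\ell/2}$. By (2) and (1),

$$
\mathcal C(f)\le n_{\rm init}\sum_{\ell=0}^L\mathcal C_\ell+\frac2{\epsilon^2}\Big(\sum_{\ell=0}^L\sqrt{V_\ell\mathcal C_\ell}\Big)^2\lesssim 2^{\kappa L}+\epsilon^{-2}S^2 .
$$

From (3), (1) and $\epsilon\lesssim1$ we get $\epsilon\lesssim2^{-\rho L}$. Since $S$ is at least as large as each of its first and last terms,

$$
\epsilon^22^{\kappa L}\lesssim2^{(\kappa-2\rho)L}\le\max\{1,2^{(\kappa-\phi)L}\}\le S^2 .
$$

Hence $\mathcal C(f)\lesssim\epsilon^{-2}S^2$. The geometric sum $S$ is of order $1$, $L+1$ or $2^{(\kappa-\phi)L/2}$ for $\phi>\kappa$, $\phi=\kappa$ or $\phi<\kappa$, respectively. As $2^{L}\lesssim\epsilon^{-1/\rho}\lesssim\tau^{-1/\rho}$, this gives $S^2\lesssim\tau^2W(\tau)$. ∎

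## 3. Numerical optimization

### 3.1. Algorithm

We restate Algorithm 2 of [10]. Its inputs are the tolerance $\tau$, parameters $q>0$ and $\eta\in(0,1)$, an initial control $u^{(0)}$ and an initial RMSE $\epsilon^{(0)}$. The gradient $g^{(k)}$ is evaluated at $u^{(k)}$ with the sample set $f_k$.

> **Algorithm 1** (Gradient based optimization [10]). Draw $f_0$ at $u^{(0)}$ with requested RMSE $\epsilon^{(0)}$. For $k=0,1,\dots$:
>
> 1. Evaluate $g^{(k)}$. If $\|g^{(k)}\|\le\tau$, and a gradient from fresh samples confirms this, return $u^{(k)}$.
> 2. Compute $u^{(k+1)}$ using a bounded number of evaluations with $f_k$, for example by a nonlinear conjugate gradient step.
> 3. If $\epsilon^{(k)}>q\max\{\tau,\|g^{(k)}\|\}$ or $\epsilon^{(k)}<\eta^2q\|g^{(k)}\|$, draw $f_{k+1}$ at $u^{(k+1)}$ with requested RMSE $\epsilon^{(k+1)}=q\max\{\tau,\eta\|g^{(k)}\|\}$.
> 4. Otherwise, keep $f_{k+1}=f_k$ and let $\epsilon^{(k+1)}$ be its RMSE at $u^{(k+1)}$.

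Let $K$ be the first index with $\|g^{(K)}\|\le\tau$. The cost of reaching the tolerance is

$$
\mathcal C_{\rm opt}(\tau)\simeq\sum_{k=0}^K\mathcal C(f_k).
$$

As in [10], the hypotheses and the conclusion concern realized runs. We let $\tau\to0$ with the random seeds and all other inputs held fixed.

Any fixed number of initial steps is then independent of $\tau$ for small $\tau$. Indeed, $\tau$ has no effect on step $k$ if $\tau<\eta\|g^{(k)}\|$, and if $g^{(k)}=0$ then every tolerance has been reached.

### 3.2. Performance

The gradient norm *converges linearly* from step $k_0$ onward if there are $M\ge1$ and $r\in(0,1)$ such that

$$
\|g^{(j)}\|\le M r^{\,j-i}\|g^{(i)}\|,\qquad k_0\le i\le j<K, \tag{4}
$$

with $k_0$, $M$ and $r$ independent of $\tau$. This forces $K<\infty$, and it allows nonmonotone convergence. It holds under Q-linear convergence, $\|g^{(k+1)}\|\le r\|g^{(k)}\|$. It also holds if $\|g^{(k)}\|\simeq e^{-k}$, which is the hypothesis used in [10].

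**Theorem 3.1 (MLMC optimization cost [10]).** *Let $\epsilon^{(0)}$ be independent of $\tau$. Suppose that, from some step $k_0$ onward, (1) holds uniformly at the iterates and the gradient norm converges linearly. Then*

$$
\mathcal C_{\rm opt}(\tau)\lesssim W(\tau),\qquad\tau\to0 .
$$

*Proof.* Take $\tau$ so small that the run up to step $k_0$ does not depend on it. If $K\le k_0$, the cost is constant, so let $K>k_0$. By the definition of $K$ and (4),

$$
\tau<\|g^{(K-1)}\|\lesssim r^{K-i}\|g^{(i)}\|,\qquad k_0\le i<K. \tag{5}
$$

We claim that

$$
\mathcal C(f_k)\lesssim r^{2(K-k)}\,W(\tau),\qquad 0\le k\le K. \tag{6}
$$

If $f_k$ is one of $f_0,\dots,f_{k_0}$, its cost is bounded. Taking $i=k_0$ in (5) gives $1\lesssim r^{2K}\tau^{-2}\le r^{2(K-k)}W(\tau)$, so (6) holds.

Any other $f_k$ was drawn in line 3 of some step $i$ with $k_0\le i<k$. Since $\tau<\|g^{(i)}\|\le M\|g^{(k_0)}\|$, its requested RMSE $\epsilon=q\max\{\tau,\eta\|g^{(i)}\|\}$ satisfies $\epsilon\simeq\|g^{(i)}\|$ and $\tau\lesssim\epsilon\lesssim1$. By (5), $\tau/\epsilon\lesssim r^{K-i}\le r^{K-k}$, and Lemma 2.1 gives (6).

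Summing (6) over $k$ yields $\mathcal C_{\rm opt}(\tau)\lesssim W(\tau)/(1-r^2)$. ∎

The proof never uses the test in line 3. The bound therefore holds for any rule that decides when to replace the samples, provided that (4) holds. By Lemma 2.1, it also covers a confirming evaluation at $u^{(K)}$ with RMSE $q\tau$.

*Remark.* Linear convergence is written in [10] as $\|g^{(k)}\|=\mathcal O(e^{-k})$. The proof there replaces $\|g^{(k)}\|^{-2}$ by $e^{2k}$, so it uses this as a two-sided estimate, which implies (4). Read as an upper bound alone, the condition does not imply the theorem, see Appendix A. It then gives $K\lesssim|\log\tau|$, and Lemma 2.1 yields the weaker bound $\mathcal C_{\rm opt}(\tau)\lesssim|\log\tau|\,W(\tau)$.

## 4. Conclusions and further work

The cost theorem of [10] follows directly from the sample numbers and the stopping rule of the estimator, once every sample set is compared with the final tolerance. The three regimes enter only through the value of one geometric sum over the levels.

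As in [10], linear convergence is a hypothesis. Whether the nonlinear conjugate gradient method satisfies it when the samples change is a separate question that is not addressed here.

## Appendix A. Necessity of the convergence hypothesis

For monotone gradient norms, (4) cannot be replaced by any weaker condition on those norms. The last step of the argument is the implication from inverse summability to uniform R-linear convergence in [3, Lemma 4.9].

**Proposition A.1 (Necessity).** *Let $a_0\ge a_1\ge\cdots$ be positive and tend to zero. There are a problem satisfying (1) with $\phi>\kappa$ and a choice of iterates in Algorithm 1 such that $\|g^{(k)}\|=a_k$ for every $\tau$ and all $k\le K$. If these runs satisfy $\mathcal C_{\rm opt}(\tau)\lesssim\tau^{-2}$ as $\tau\to0$, then they satisfy (4).*

*Proof.* Take a scalar control $u$ and the state $y=u+\xi$, where $\xi$ has mean $0$ and variance $1/4$. For the cost $\mathbb E[y^2]+\alpha u^2$ with $\alpha>0$, a gradient sample is $Q=2(1+\alpha)u+2\xi$. Use independent samples, $Q_\ell=Q$ and $\mathcal C_\ell=2^\ell$. Then (1) holds with $\rho=\kappa=1$ and $\phi=2$.

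The variances do not depend on the control, so $f_k$ does not depend on $u^{(k)}$. The computed gradient is $2(1+\alpha)u^{(k)}$ plus a number determined by $f_k$. We can therefore choose $u^{(k)}$ such that $g^{(k)}=a_k$.

A set with $n_0$ samples on level $0$ has RMSE $n_0^{-1/2}$ and costs at least $n_0$. For $k<K$ we have $a_k>\tau$, and the RMSE of $f_{k+1}$ is at most $qa_k$. Indeed, a new set is requested with RMSE $q\max\{\tau,\eta a_k\}\le qa_k$, and the old set is kept only if $\epsilon^{(k)}\le qa_k$. Hence

$$
\mathcal C_{\rm opt}(\tau)\gtrsim\sum_{k<K}a_k^{-2}.
$$

Choose $\tau=a_j/2$, so that $K>j$. The assumed cost bound gives $T_j\triangleq\sum_{k\le j}a_k^{-2}\le b\,a_j^{-2}$ for some $b>1$ and all large $j$. After enlarging $b$, this holds for all $j$. Thus $T_{j-1}=T_j-a_j^{-2}\le(1-1/b)T_j$, and for $i\le j$,

$$
a_i^{-2}\le T_i\le(1-1/b)^{j-i}\,T_j\le b\,(1-1/b)^{j-i}a_j^{-2}.
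$$

This is (4) with $M=\sqrt b$ and $r=\sqrt{1-1/b}$. ∎

For example, let $a_0=1$ and $a_k=\exp(-2^{p+1})$ for $2^p\le k<2^{p+1}$, $p\ge0$. Then $a_k\le e^{-k}$, but the sequence is constant on arbitrarily long stretches. It violates (4), so the cost bound fails. The steps in this construction are artificial and use knowledge of the seeds. They show that an upper bound on the gradient norms is insufficient by itself, and make no claim about conjugate gradient steps in particular.
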